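# Generic Tokens vs Facts: A Study of Low-Rank Truncation in Noisy Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the singular value decomposition of a weight matrix can stop a language model from predicting generic tokens such as "the". Chen, Bruna and Bietti explained this effect in a noisy linear associative memory with two inputs, where the generic token occupies the smallest singular direction. We ask where training puts this token when there are $N$ inputs. The answer depends on the mean of the inputs, which their reduced model discards. With orthonormal embeddings and no shared offset, the generic token ends up in the *largest* singular direction for every $N\ge4$, and every truncation hurts. An offset of norm $m$ moves it to the bottom once $m^2$ exceeds $(N-3)/(N+1)$. With random embeddings and $N$ proportional to the dimension, we prove an all-or-nothing transition. Below an explicit rank the truncated model recalls every fact, and above it the model outputs only the generic token. Finally, if the noise level depends on the input, the training time needed before truncation helps jumps from $\mathrm{polylog}(N)$ to $\exp(\Theta(\sqrt N))$.

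## 1 Introduction

Sharma et al. (2023) found that replacing a weight matrix by a low-rank approximation, a method they call LASER, often changes a model's answer from a frequent word to the correct entity. This is puzzling. Truncation keeps the dominant directions of a matrix, and one would expect the most frequent association to be among them.

Chen, Bruna and Bietti (2025), henceforth CBB, proposed a model of the effect. Input $i\in[N]$ is followed by its own label with probability $1-\alpha$, and by a common generic token otherwise. For $N=2$ and $\alpha\in(0.2,0.4)$, they prove that gradient flow stores the generic token in the smallest singular direction. They suggest that the result extends to larger $N$, and caution in an appendix that the position of this direction may then depend on $\alpha$. In deriving the model from a transformer, they drop an offset shared by all inputs, since its effect on the logits is easily cancelled.

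We ask: **what decides where in the spectrum training puts the generic token?** The dropped offset turns out to be decisive. A large shared direction lets a small weight produce a large logit, so the most frequent association can be the cheapest one to store.

- For orthonormal embeddings, we find the exact offset at which truncation switches from harmful to helpful (Theorem 1). Without the offset, the two-input result fails for all $N\ge4$ and all $\alpha$.
- For random embeddings with $N/d\to\gamma$, we compute the logits of the truncated model to leading order and locate a sharp transition in the rank (Theorem 2).
- We show that an input-dependent noise level delays the benefit of truncation until time $\exp(\Theta(\sqrt N))$ (Theorem 3).

**Related work.** The closest result is Theorem 3 of CBB. Nguyen and Nguyen-Tang (2025) extend CBB's analysis of attention to convergence. Bietti et al. (2023) and Cabannes et al. (2024) study the training of linear associative memories. Nichani et al. (2024), Barnfield et al. (2026) and Giorlandino et al. (2026) study their capacity. The last work and Lee et al. (2026) analyze truncations of the Hebbian matrix $\sum_iu_ie_i^\top$ as constructions, without a generic token.

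Thrampoulidis (2024) shows that the limiting direction of linear next-token training depends only on the support of the labels. Zhao and Thrampoulidis (2025) study the SVD of the centered support matrix, which is the limiting direction in our Theorem 1 when $m=0$.

On the empirical side, hidden states are known to share a large common direction (Ethayarajh, 2019), and output biases are known to encode word frequency (Kobayashi et al., 2023). Staats et al. (2024) observe that small singular directions can align with important directions of the activations, and give a Gaussian model of this. To our knowledge, no earlier work determines when truncating a trained memory removes a generic token beyond $N=2$.

## 2 Preliminaries

### 2.1 Associative Memory with Noise and an Offset

**Data and model.** Inputs are $i\in[N]$, outputs are $j\in[N+1]$, and $\tau=N+1$ is the generic token. For $\alpha\in(0,1)$, the target distribution is
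$$p^*_{ji}=(1-\alpha)\mathbb 1\{j=i\}+\alpha\mathbb 1\{j=\tau\}.$$
All embeddings $e_0,\dots,e_N$ and $u_1,\dots,u_{N+1}$ are unit vectors, with $e_0\perp e_i$ and $u_\tau\perp u_i$ for $i\in[N]$. The inputs and logits are
$$x_i=e_i+m\,e_0,\qquad \xi_{ji}=u_j^\top Wx_i ,$$
and $p_{ji}$ is the softmax of $\xi_{ji}$ over $j$. CBB's reduced model has $m=0$. In their simplified transformer, attention focused on the correct token after the trigger returns $\mathbf W_E(\bar y)+\widetilde{\mathbf W}_E(q)$, which corresponds to $m=1$.

**Training.** We run gradient flow on $\mathcal L(W)=\sum_i\mathrm{KL}(p^*_{\cdot i}\,\|\,p_{\cdot i})$:
$$\dot W=\sum_{i,j}(p^*_{ji}-p_{ji})\,u_jx_i^\top,\qquad W(0)=0. \tag{1}$$
Averaging the loss over inputs would only rescale time by $N$. Throughout, $L=\log(Nt)$.

### 2.2 Truncating Weights

Let $W^{(k)}$ be any best rank-$k$ approximation of $W$. Only the full matrix is trained. The *gain* of truncation on input $i$ is the increase in the log-odds of the correct token against the generic one:
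$$g_i^{(k)}=(u_i-u_\tau)^\top(W^{(k)}-W)\,x_i .$$

**Notation.** The matrices $U,E,X$ have columns $u_i,e_i,x_i$ for $i\in[N]$, with means $\bar u,\bar e,\bar x$. We set $J=I-\mathbf 1\mathbf 1^\top/N$ and $H_0=UJE^\top$. The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms.

## 3 Where Training Stores the Generic Token

### 3.1 A shared offset moves the generic token to the bottom of the spectrum

**Theorem 1 (Critical offset).** *Let the embeddings be orthonormal, and fix $N\ge2$, $m\ge0$ and $\alpha$. As $t\to\infty$, we have $p_{ji}\to p^*_{ji}$, and $W(t)$ has rank $N$. Of its singular values, $N-1$ equal $\log t+O(1)$. The remaining one, which carries the generic token, equals*
$$\frac{N-1}{\sqrt{(N+1)(1+Nm^2)}}\,\log t+O(1).$$

*(a) If $m^2>\frac{N-3}{N+1}$, or if equality holds and $\alpha<\frac12$, then $W^{(N-1)}$ predicts the correct token with probability $1-\Theta(t^{-(N-1)/N})$.*

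*(b) If $m^2<\frac{N-3}{N+1}$, or if equality holds and $\alpha>\frac12$, then for large $t$ and all $1\le k<N$,*
$$\max_i g_i^{(k)}\le0,\qquad \frac1N\sum_ig_i^{(k)}=-\frac{N-k}{N}\log t+O(1).$$

*(c) If $m>1$ is fixed and $N\to\infty$, then $g_i^{(N-1)}\ge(1-o(1))L$ uniformly in $i$ and $t\ge\log^3N$.*

We make three observations.

i. For $N=2$ and $m=0$, part (a) recovers CBB's rate $t^{-1/2}$, now for every $\alpha$.

ii. For $m=0$, the size $N=3$ used in CBB's experiment is exactly critical. From $N=4$ on, truncation amplifies the generic token.

iii. The value $m=1$ is above the threshold for every $N$, with singular value ratio $(N-1)/(N+1)$. So CBB's conclusion does hold for the inputs that their attention layer produces, and it holds because of the offset.

### 3.2 In superposition, truncation is all-or-nothing

With orthonormal embeddings, all facts share one singular value. Random embeddings spread them over a continuous spectrum, and the generic token can lie inside it.

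**Assumption 1.** $N/d\to\gamma\in(0,\infty)$, and $e_1,\dots,e_N$ are i.i.d. uniform on the unit sphere of a $d$-dimensional space orthogonal to $e_0$. The outputs $u_1,\dots,u_N$ are either orthonormal (case $s=1$), or i.i.d. uniform on the unit sphere of a $d$-dimensional space orthogonal to $u_\tau$ and independent of the inputs (case $s=2$).

For $s=1$, let $\nu$ be the Marchenko–Pastur law with mean $1$ and variance $\gamma$. For $s=2$, let $\nu$ be the free multiplicative convolution of that law with itself. Define
$$\rho_*=\frac{\nu(m^{-2},\infty)}{\nu(0,\infty)},\qquad \mathcal E(\rho)=\int_{\lambda>\lambda_\rho}\lambda\,d\nu(\lambda),\qquad\text{where } \frac{\nu(\lambda_\rho,\infty)}{\nu(0,\infty)}=\rho .$$
Thus $\mathcal E(\rho)\in(0,1)$ is the share of spectral energy in the top fraction $\rho\in(0,1)$ of the spectrum.

**Theorem 2 (Critical rank).** *Under Assumption 1, fix $m>0$, $\eta>0$ and $\rho\in(0,1)\setminus\{\rho_*\}$. Let $k=\lfloor\rho\min(N,d)\rfloor$. There is a constant $A$ such that the following hold with probability tending to one, uniformly over $N^A\le t\le\exp(N^{1/7})$.*

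*(a) The full model fits the noisy data: $\mathcal L(W(t))/N\to0$.*

*(b) For all $i\in[N]$ and $j\in[N+1]$,*
$$\left|\frac{u_j^\top W^{(k)}x_i}{L}-\mathcal E(\rho)\,\mathbb 1\{j=i\}-\mathbb 1\{\rho>\rho_*\}\,\mathbb 1\{j=\tau\}\right|\le\eta. \tag{2}$$

*(c) On every input, the truncated model gives probability $1-o(1)$ to the correct token if $\rho<\rho_*$, and to the generic token if $\rho>\rho_*$.*

*For $s=1$, parts (a) and (b) already hold from $t=\log^3N$.*

Truncation therefore shrinks all facts by the same factor, while it either keeps the generic token intact or deletes it. Mild truncation can be harmful when aggressive truncation is perfect. This agrees qualitatively with the small values of $\rho$ that work best for LASER.

**When does some rank work?** We have $\rho_*>0$ exactly when $m^{-2}$ is below the upper edge of $\nu$, which is
$$\lambda_+=\min_{z>0}\frac{(1+z)(1+\gamma z)^s}{z}.$$
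Equivalently, the typical cosine $m^2/(1+m^2)$ between two inputs must exceed $1/(1+\lambda_+)$. This threshold tends to $1/2$ as $\gamma\to0$, matching Theorem 1. It equals $4/31$ for $s=2$ and $N=d$, and tends to $0$ as $\gamma\to\infty$. The more facts a matrix stores, the less anisotropy LASER needs.

**The threshold is the best possible.** For any matrix $W$, truncation changes the mean generic logit by at most $\sigma_{k+1}(W)\,|\bar x|$. Removing a logit of size $L$ thus requires $\sigma_{k+1}\ge(1-o(1))L/m$. Theorem 2 shows that, for trained weights, this necessary condition is asymptotically sufficient.

**A testable consequence.** Suppose we add $(W-W^{(k)})\bar x$ back to the truncated model as a bias. Averaging (2) over $i$ and using Lemma B.2 shows that the generic logit returns to about $L$, while the correct logit stays near $\mathcal E(\rho)L$. Restoring the mean output thus reverses the benefit of truncation.

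### 3.3 Context-dependent noise resists truncation

CBB call an association *distributional* if it depends only on the last token. In the memory model, this corresponds to $\alpha$ being the same for all inputs. The next result shows that this property is essential.

**Theorem 3 (Two noise levels).** *Let the embeddings be orthonormal, let $N$ be even, and fix $m>0$. Give half of the inputs noise level $\alpha'$ and the other half $\alpha''$, where $\alpha'\ne\alpha''$ are fixed in $(0,1)$. There are constants $A,C,c_0>0$ such that the following hold for large $N$.*

*(a) If $N^A\le t\le\exp(c_0\sqrt N)$, then $\frac1N\sum_ig_i^{(k)}\le CL^2/\sqrt N$ for every $k\ge2$.*

*(b) If $m>1$ and $t\ge\exp(C\sqrt N)$, then $g_i^{(N-1)}\ge L/2$ for every $i$.*

At polynomial times the bound in (a) tends to zero. By contrast, Theorem 1(c) gives a gain of about $L$ when $\alpha'=\alpha''$. The reason is that the offset cannot carry differences between inputs. Storing these differences gives the generic row of $W$ a norm of order $\sqrt N$, which dominates the spectrum until $L\asymp\sqrt N$.

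## 4 Discussion and Limitations

In this model, truncation removes a generic token when the token is cheap to store. That requires a large direction shared by the inputs and, at polynomial training times, a rate that does not depend on the input.

Our results concern a linear memory trained by population gradient flow from zero, with uniform inputs. They assume that $e_0$ and $u_\tau$ are orthogonal to the other embeddings. Theorem 2 does not cover $\rho=\rho_*$ or times beyond $\exp(N^{1/7})$, and we have not run experiments. Theorem 3 shows that the mechanism is fragile, so we do not claim that it fully explains LASER in language models. Restoring the mean output would be a direct way to measure how much it explains.

---

In the appendices, constants may change from line to line and do not depend on $N$ or $t$, except in the fixed-$N$ statements of Theorem 1. The general tools are in Appendix D.

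## A Proof of Theorem 1

Set $K=1+Nm^2$ and $\delta=\log\frac{1-\alpha}{\alpha}$, and note that $\bar x^\top x_i=|\bar x|^2=K/N$. Consider matrices of the form
$$W=aH_0+\beta\,(u_\tau-\bar u)\,\bar x^\top/|\bar x|^2. \tag{3}$$
Then $Wx_i=a(u_i-\bar u)+\beta(u_\tau-\bar u)$. Relative to a wrong token, the correct token has logit $a$, and $\tau$ has logit $c=(a+(N+1)\beta)/N$.

Let $p,r,w$ be the probabilities of the correct token, the generic token and each wrong token. We have
$$\sum_j(p^*_{ji}-p_{ji})u_j=(1-\alpha-p+w)(u_i-\bar u)+(\alpha-r)(u_\tau-\bar u).$$
Hence the flow preserves the form (3), with
$$\dot a=1-\alpha-p+w,\qquad \dot\beta=K(\alpha-r).$$
The two terms of (3) have orthogonal row spaces and orthogonal column spaces. The singular values are therefore $|a|$, with multiplicity $N-1$, and $\sigma=|\beta|\sqrt{(N+1)/K}$.

**Convergence.** For $t\ge1$, apply Lemma D.1 to the matrix (3) with $a=L$ and $c=L-\delta$. Its loss is at most $N/t$, and its squared Frobenius norm is at most $CNL^2$. So along the flow,
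$$(N-1)w\le\mathcal L(W(t))/N\le CL^2/t, \tag{4}$$
where $C$ depends only on $\alpha$. The first inequality uses $\mathrm{KL}\ge-\log(p+r)\ge1-p-r$.

When $L^2/t\to0$, Pinsker's inequality gives $p\to1-\alpha$ and $r\to\alpha$. Thus $a-c\to\delta$, $a=\log(p/w)\to\infty$, and
$$\beta=\frac{(N-1)a-N\delta}{N+1}+o(1). \tag{5}$$

Now fix $N$ and put $y=a+\beta/K$. Then $\dot y=Nw=\Theta(e^{-a})$, and (5) gives $y=\vartheta a+O(1)$ for a constant $\vartheta\ge1$. Therefore $e^{y/\vartheta}=\Theta(t)$ and $a=\log t+O(1)$. This gives the stated singular values.

The slope of $\sigma$ is below $1$ exactly when $m^2>\frac{N-3}{N+1}$. At equality, (5) gives $\sigma=a-N\delta/(N-1)+o(1)$. So eventually $\sigma<a$ in case (a) and $\sigma>a$ in case (b).

**Part (a).** Here $W^{(N-1)}=aH_0$. The correct, generic and wrong logits are $a(1-1/N)$, $0$ and $-a/N$, which gives the rate.

**Part (b).** Truncation keeps the second term of (3). It replaces $H_0$ by $U\Pi E^\top$ for some orthogonal projection $\Pi\preceq J$ of rank $k-1$. Thus $g_i^{(k)}=-a(J-\Pi)_{ii}\le0$, and these gains sum to $-a(N-k)$.

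**Part (c).** For $t\ge\log^3N$ we have $L^2/t\to0$, and (4) gives $a\ge L-2\log L-C$. By (5), $\sigma=(1+o(1))a/m<a$. The gain is then $\beta(1+1/N)=(1+o(1))a$. ∎

## B Proof of Theorem 2

We first construct a matrix that gives all facts exactly the same logit. We then compare the flow with a path built from this matrix, and finally we truncate. Put $\zeta=\log N/\sqrt N$, $G_U=U^\top U$ and $G_E=E^\top E$.

### B.1 Calibrating the Hebbian Matrix

**Lemma B.1.** *With probability tending to one, $\|U\|,\|E\|\le C$, and there is $\kappa\in\mathbb R^N$ such that*
$$H=UJ(I+\operatorname{diag}\kappa)JE^\top,\qquad h=JU^\top HEJ$$
*satisfy $h_{ii}=1$ and $|h_{ji}|\le C\zeta$ for $j\ne i$. Moreover $\|\kappa\|_\infty\le C\zeta$ and $|\kappa|\le C$. For $s=1$, we have $|\kappa|\le C/\sqrt N$.*

*Proof.* The norm bounds are standard (Vershynin, 2018), and they imply $|\bar u|,|\bar e|\le C/\sqrt N$.

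Let $\zeta_0=\sqrt{\log N/N}$. The inner product of a uniform unit vector with an independent vector $v$ is at most $C\zeta_0|v|$ in absolute value, except with probability $N^{-3}$. Hence the entries of $G_U-I$ and $G_E-I$ are $O(\zeta_0)$, and those of $G_U\mathbf 1$ and $G_E\mathbf 1$ are $O(\sqrt{\log N})$. The entries of $G_UG_E-I$ are also $O(\zeta_0)$, because
$$(G_UG_E)_{ji}=(G_E)_{ji}+\Big\langle u_j,\sum_{l\ne j}(G_E)_{li}u_l\Big\rangle .$$

Write $\hat G_U=JG_UJ$ and $\hat G_E=JG_EJ$. Multiplying a matrix of bounded norm by $J$ changes its entries by $O(N^{-1/2})$. Also,
$$G_UJG_E=G_UG_E-(G_U\mathbf 1)(G_E\mathbf 1)^\top/N.$$
So $\hat G_U-I$, $\hat G_E-I$ and $\hat G_U\hat G_E-I$ all have entries $O(\zeta_0)$.

We have $h=\hat G_U(I+\operatorname{diag}\kappa)\hat G_E$. The conditions $h_{ii}=1$ therefore read $Q\kappa=-f$, where $Q=\hat G_U\circ\hat G_E$ is the entrywise product and $f=\operatorname{diag}(\hat G_U\hat G_E)-\mathbf 1$.

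Let $B=G_U\circ G_E-I$, which vanishes for $s=1$. For $s=2$, consider the expectation of a product of four entries of $B$.

- By sign symmetry, it vanishes unless every index occurs an even number of times.
- Products with at most three distinct indices have expectation at most $9d^{-4}$, by Hölder's inequality.
- A four-cycle has expectation $d^{-6}$, and two disjoint double edges have expectation $d^{-4}$.

Counting terms gives
$$\mathbb E\operatorname{tr}B^4=O(1/N),\qquad \mathbb E|B\mathbf 1|^2=\frac{N(N-1)}{d^2},\qquad \mathbb E|B\mathbf 1|^4=\frac{N^4}{d^4}+O(1/N).$$
Thus $\|B\|\to0$ and $|B\mathbf 1|\to\gamma$ in probability.

The differences $\hat G_U-G_U$ and $\hat G_E-G_E$ are sums of matrices $v\mathbf 1^\top$ and $\mathbf 1v^\top$ with $\|v\|_\infty=O(N^{-1/2})$. Since $(v\mathbf 1^\top)\circ Y=\operatorname{diag}(v)Y$, we get $\|Q-I-B\|=O(N^{-1/2})$. Hence $Q$ is invertible, and $\kappa=-Q^{-1}f$ satisfies $|\kappa|\le2|f|$.

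The vector $f-B\mathbf 1$ is the diagonal of $\hat G_U\hat G_E-G_UG_E$, a matrix of bounded rank and bounded norm. So $|f|\le C$. For $s=1$, we have $f_i=-2\langle e_i,\bar e\rangle+|\bar e|^2$, so $|f|\le C/\sqrt N$.

Finally, the rows of $Q-I$ have norm $O(\zeta_0+\sqrt N\zeta_0^2)=O(\zeta)$. So do the vectors $((\hat G_U)_{jl}(\hat G_E)_{li})_l$ for $j\ne i$. Apply Cauchy–Schwarz to $\kappa=-f-(Q-I)\kappa$ and to the formula for $h$ to obtain the entrywise bounds. ∎

### B.2 Training Dynamics

**Lemma B.2.** *Let $W_\star=H_0+u_\tau e_0^\top/m$. On the event of Lemma B.1, for all $\log^3N\le t\le\exp(N^{1/7})$,*
$$\|W(t)-LW_\star\|\le C+C|\kappa|\,(\log N+\sqrt L),\qquad \mathcal L(W(t))\le CNL^2/t .$$

*Proof.* Fix a final time $T$ in this range. Put $L=\log(NT)$ and $\theta=(L\zeta)^2$. Then $L/N\le\theta$ and $L\sqrt N\theta\to0$.

**Step 1: a two-dimensional flow.** Define
$$S_i(a)=\sum_{j\in[N]\setminus\{i\}}e^{ah_{ji}},\qquad S=\frac1N\sum_iS_i,\qquad Z=e^a+e^c+S,$$
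and set $(p,r,\varepsilon)=(e^a,e^c,S)/Z$. Starting from $a=c=0$, solve
$$\dot a=1-\alpha-p,\qquad \dot c=Nm^2(\alpha-r).$$
Note that $\varepsilon=\dot a+\dot c/(Nm^2)$.

The rows and columns of $h$ sum to zero. So the convex function $e^a+S(a)=\frac1N\sum_{i,j}e^{ah_{ji}}$ has zero derivative at $0$, and is nondecreasing for $a\ge0$. It follows that $\partial_cp\le0$ and $\partial_ar\le0$. While $\dot a,\dot c>0$, we therefore have
$$\ddot a\ge-(\partial_ap)\,\dot a,\qquad \ddot c\ge-Nm^2(\partial_cr)\,\dot c.$$
Both velocities are positive at $t=0$ for large $N$, so they stay positive.

As long as $a\le L+2$, Taylor expansion and the zero sums of $h$ give
$$S_i=N(1+O(\theta)),\qquad \sum_{i\ne j}e^{ah_{ji}}=N(1+O(\theta)). \tag{6}$$
Then $\dot a\le\varepsilon\le2Ne^{-a}$, so $e^a\le1+2Nt$. Hence (6) holds on all of $[0,T]$. From $r<\alpha$ we get $e^c\le C(e^a+N)$ and $Z\le C(e^a+N)$.

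Let $y=a+c/(Nm^2)$. Then $\dot y=\varepsilon\ge c_1N/(e^y+N)$ for some $c_1>0$, so $e^y/N+y\ge c_1t$. Take $t_0=C_0\log N$ with $C_0$ large. For $t\ge t_0$, the upper bounds give $y\le c_1t/2$, and hence $e^y\ge c_1Nt/2$. Thus $a=\log(Nt)+O(1)$ and $\varepsilon\asymp1/t$. The positive numbers $1-\alpha-p$ and $\alpha-r$ sum to $\varepsilon$. So, for $t\ge t_0$,
$$p=1-\alpha-O(1/t),\qquad r=\alpha-O(1/t),\qquad a,c=\log(Nt)+O(1). \tag{7}$$
Also $\int_0^T\varepsilon\,dt=y(T)\le CL$.

**Step 2: a comparison path.** Let
$$\overline W=a\,(I+u_\tau\bar u^\top)\,H\,(I-\bar e\,e_0^\top/m)+\frac cm\,u_\tau e_0^\top .$$
Up to a shift depending only on $i$, its logits are exactly $ah_{ji}$ for $j\le N$ and $c$ for $j=\tau$. Set $z_i=(S_i-S)/Z$, so that $z_i=O(\varepsilon\theta)$ and $\sum_iz_i=0$. The predictions of $\overline W$ are
$$\bar p_{ii}=\frac p{1+z_i},\qquad \bar p_{\tau i}=\frac r{1+z_i},\qquad \bar p_{ji}=\frac\varepsilon Ne^{ah_{ji}}(1+O(\theta))\quad(j\ne i,\tau).$$

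Write
$$\sum_j(p^*_{ji}-\bar p_{ji})u_j=\dot a\,(u_i-\bar u)+(\alpha-r)(u_\tau-\bar u)+\sum_jR_{ji}u_j,$$
where $R_{ii}=p-\bar p_{ii}+\varepsilon/N$, $R_{\tau i}=r-\bar p_{\tau i}$, and $R_{ji}=\varepsilon/N-\bar p_{ji}$ otherwise.

The first two kinds of entries are $O(\varepsilon\theta)$, and the third is $O(\varepsilon\sqrt\theta/N)$. By (6), each row $j\le N$ of $R$ sums to $O(\varepsilon\theta)$. Since $\sum_iz_i=0$, row $\tau$ sums to $O(N\varepsilon^2\theta^2)$. Hence
$$\Big\|\sum_{i,j}R_{ji}u_jx_i^\top\Big\|_F\le C\big(\|R\|_F+|R\mathbf 1|\big)\le C\varepsilon\sqrt N\theta .$$

The other two terms contribute $\dot aH_0+\dot c\,(u_\tau-\bar u)\bar x^\top/m^2$ to $-\nabla\mathcal L(\overline W)$. Let $\Omega=J\operatorname{diag}(\kappa)J$, so that $H-H_0=U\Omega X^\top$. Using $|\bar u|,|\bar e|=O(N^{-1/2})$, we obtain
$$-\nabla\mathcal L(\overline W)-\dot{\overline W}=-\dot a\,U\Omega X^\top+\Phi,\qquad \|\Phi\|_F\le C\,\frac{\dot a+\dot c}{\sqrt N}+C\varepsilon\sqrt N\theta .$$
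In particular, $\int_0^T\|\Phi\|_F\,dt=o(1)$.

**Step 3: the remaining error is damped.** Let $\Delta=W-\overline W$, so $\Delta(0)=0$. We have $\|H-H_0\|_F\le C|\kappa|$. On $[0,t_0]$, Lemma D.2 therefore gives
$$\|\Delta\|_F\le C|\kappa|\,a(t_0)+o(1)\le C|\kappa|\log N+o(1).$$

For $t\ge t_0$, we have $\bar p_{ii}\ge c_1$ and $\bar p_{ji}\ge c_1\varepsilon/N$. The columns of $\Omega$ sum to zero, and its entries are
$$\Omega_{ji}=\kappa_i\mathbb 1\{i=j\}-(\kappa_i+\kappa_j-\bar\kappa)/N,$$
where $\bar\kappa$ is the mean of $\kappa$. Since $\dot a\le\varepsilon$ and $\|\kappa\|_\infty\to0$, we have $|\dot a\,\Omega_{ji}|\le\bar p_{ji}/4$. Moreover, $\sum_i\Omega_{ii}^2\le|\kappa|^2$ and $\sum_{i\ne j}\Omega_{ji}^2\le9|\kappa|^2/N$. The second part of Lemma D.2 yields
$$\tfrac12\tfrac d{dt}\|\Delta\|_F^2\le C\varepsilon|\kappa|^2+\|\Phi\|_F\|\Delta\|_F .$$
Integrating and taking the supremum over $[t_0,T]$ gives
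$$\|\Delta(T)\|_F\le C|\kappa|(\log N+\sqrt L)+o(1).$$

By (7) and $\|H-H_0\|\le C\zeta$, we have $\|\overline W(T)-LW_\star\|\le C$. This proves the first claim. By (7) again, $\mathcal L(\overline W(T))\le CN/T$ and $\|\overline W(T)\|_F^2\le CNL^2$. Lemma D.1 now gives the second claim. ∎

### B.3 Spectral Estimates

We use the following known facts.

- The empirical spectral law of $G_E^{1/2}G_UG_E^{1/2}$ converges in probability to $\nu$, whose $S$-transform is $(1+\gamma z)^{-s}$ (Nica and Speicher, 2006).
- By Lagrange inversion, the $n$-th moment of $\nu$ is $\frac1n[z^{n-1}]\big((1+z)(1+\gamma z)^s\big)^n$. The growth rate of these moments is the edge $\lambda_+$ given in Section 3.2.
- The law $\nu$ has no atom in $(0,\infty)$, and $\nu(0,\infty)=\min(1,1/\gamma)$ (Belinschi, 2003, for $s=2$).
- For Haar $O\in SO(n)$, a $1$-Lipschitz function of $O$ deviates from its mean by more than $x$ with probability at most $2e^{-c_1nx^2}$ (Meckes, 2019).

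By polynomial approximation, for continuous $\varphi$ the map $Y\mapsto\varphi(Y)$ is uniformly continuous in operator norm on bounded sets of symmetric matrices. Its modulus of continuity does not depend on the dimension.

**Lemma B.3.** *Let $M=H_0H_0^\top$, and let $\varphi\ge0$ be continuous with $\varphi(0)=0$. Then, in probability, $\frac1N\operatorname{tr}\varphi(M)\to\int\varphi\,d\nu$, and*
$$\max_{i,j\le N}\Big|u_j^\top\varphi(M)H_0e_i-\mathbb 1\{i=j\}\int\lambda\varphi\,d\nu\Big|\to0,$$
$$\max_i\,(H_0e_i)^\top\varphi(M)H_0e_i\le C\int\varphi\,d\nu+o(1).$$

*Proof.* The matrix $M$ differs from $UG_EU^\top$ by rank at most two, which gives the first claim.

For the other two, replace the spherical vectors by Gaussian vectors with the same directions and covariance $I/d$. This changes $U$ and $E$ by $o(1)$ in operator norm. Let $Y$ be either $U^\top\varphi(M)H_0E$ or $E^\top H_0^\top\varphi(M)H_0E$.

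The matrix $Y$ is a function of $G_U$, $G_E$ and $J$, and has bounded norm with probability tending to one. The joint law of $(G_U,G_E)$ is invariant under orthogonal conjugation. Hence $Y$ has the same law as $O^\top YO$, where $O$ is an independent Haar rotation fixing $\mathbf 1$.

Given $Y$, the $(j,i)$ entry of $O^\top YO$ is $2\|Y\|$-Lipschitz in $O$, with mean $\mathbb 1\{i=j\}\operatorname{tr}Y/N+O(\|Y\|/N)$. Concentration and a union bound give
$$\max_{i,j}\big|Y_{ji}-\mathbb 1\{i=j\}\operatorname{tr}Y/N\big|\to0.$$

For the first choice of $Y$, we have $\operatorname{tr}Y=\operatorname{tr}(\varphi(M)M)+O(1)$, because $EU^\top-H_0^\top$ has rank one and bounded norm. For the second, $\operatorname{tr}Y\le C\operatorname{tr}\varphi(M)$. ∎

### B.4 Completing the Proof of Theorem 2

Part (a) is contained in Lemma B.2. Put $\widehat W=W/L$. By the same lemma, for any $\delta>0$ we have $\|\widehat W-W_\star\|\le\delta$ on the whole time window once $A$ is large. For $s=1$, this holds from $t=\log^3N$. Note that
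$$M_\star:=W_\star W_\star^\top=M+m^{-2}u_\tau u_\tau^\top,\qquad Mu_\tau=0,\qquad W_\star x_i=H_0e_i+u_\tau .$$

Fix a small $\omega>0$. For $n=-3,\dots,3$, choose $\mu_n>0$ such that
$$\nu(\mu_n,\infty)=\rho\,\nu(0,\infty)-n\omega.$$
These points are strictly increasing. For small $\omega$, we have $m^{-2}>\mu_3$ if $\rho>\rho_*$, and $m^{-2}<\mu_{-3}$ if $\rho<\rho_*$.

By Lemma B.3, the $k$-th and $(k+1)$-th eigenvalues of $M_\star$ lie in $[\mu_{-1},\mu_1]$ with probability tending to one. By Weyl's inequality, those of $\widehat M=\widehat W\widehat W^\top$ lie in $(\mu_{-2},\mu_2)$ when $\delta$ is small.

Let $\varphi_-$ rise linearly from $0$ to $1$ on $[\mu_2,\mu_3]$, and let $\varphi_+$ do so on $[\mu_{-3},\mu_{-2}]$. Both are constant on either side of these intervals. Write $\widehat W^{(k)}=P\widehat W$, where $P$ projects onto $k$ top eigenvectors of $\widehat M$. The matrices $P$ and $\varphi_\pm(\widehat M)$ commute, and
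$$\varphi_-(\widehat M)\preceq P\preceq\varphi_+(\widehat M).$$
Therefore
$$\big|(P-\varphi_-(\widehat M))\widehat Wx_i\big|^2\le(\widehat Wx_i)^\top(\varphi_+-\varphi_-)(\widehat M)\,\widehat Wx_i .$$

For small $\delta$, replacing $\widehat W$ by $W_\star$ on the right costs at most $\omega$. The function $\varphi_+-\varphi_-$ vanishes at $m^{-2}$ and has $\nu$-integral at most $6\omega$. By Lemma B.3, the right side is at most $C\omega+o(1)$, uniformly in $i$. Hence
$$u_j^\top\widehat W^{(k)}x_i=u_j^\top\varphi_-(M_\star)W_\star x_i+O(\sqrt\omega)+o(1).$$

For $j=\tau$, the main term equals $\varphi_-(m^{-2})=\mathbb 1\{\rho>\rho_*\}$. For $j\le N$, Lemma B.3 shows that it equals $\mathbb 1\{j=i\}\mathcal E(\rho)+O(\omega)+o(1)$. Choosing $\omega$, then $\delta$, then $A$ proves (b).

For (c), let $b=\min(\mathcal E(\rho),1-\mathcal E(\rho))$ and apply (b) with $\eta\le b/4$. The leading token then has margin at least $bL/2$ over each of its $N$ competitors. Since $L\ge(A+1)\log N$, it suffices to enlarge $A$ until $(A+1)b>2$. ∎

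## C Proof of Theorem 3

Take the $u_j$ to be the standard basis. Write $\alpha_i$ for the noise level of input $i$, and let $\chi\in\{\pm1\}^N$ indicate the two halves. Put $G=X^\top X=I+m^2\mathbf 1\mathbf 1^\top$ and $K=1+Nm^2$.

By (1), $W=BX^\top$ with $B_{ji}=\int_0^t(p^*_{ji}-p_{ji})$, and the columns of $B$ sum to zero. A matrix of this form is recovered from its logit matrix $\Xi=WX$ by $W=\Xi G^{-1}X^\top$. Since $G\succeq I$, we have $\|B\|_F\le\|W\|_F\le\|\Xi\|_F$.

Permutations within the halves are symmetries of the flow. So the entries of $B$ and $\Xi$ are constant on eight classes. For inputs in each half, these are the correct token, the generic token, wrong tokens in the same half, and tokens in the other half.

**Step 1: a comparison path.** Let $\overline W$ be the matrix of the above form whose logits, up to column shifts, are $a(t)+\log p^*_{ji}$ for $j\in\{i,\tau\}$ and $0$ otherwise. With $\varepsilon=(N-1)/(e^a+N-1)$, it predicts $(1-\varepsilon)p^*_{ji}$ on the support of $p^*$ and $\varepsilon/(N-1)$ off the support. Its derivative in $a$ is
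$$V=\sum_i\big[(u_i-\bar u)+\omega(u_\tau-\bar u)\big]x_i^\top,\qquad \omega=\frac{N-1}{(N+1)K}.$$
This is the matrix (3) with $a=1$ and $\beta=\frac{N-1}{N+1}$.

Choose
$$\dot a=\frac{N\varepsilon}{(N-1)(1+\omega)},\qquad e^{a(0)}=C_0N,$$
with $C_0$ large. Then $e^a\asymp N(t+1)$, $\varepsilon\asymp1/(t+1)$ and $\varepsilon\le1/C_0$. This choice cancels all coefficients off the support, leaving
$$-\nabla\mathcal L(\overline W)-\dot{\overline W}=\sum_iz_i(u_\tau-u_i)x_i^\top,\qquad z_i=\alpha_i\varepsilon-\omega\dot a,\qquad|z_i|\le3\varepsilon .$$

Let $\Delta=W-\overline W$, $v=\|\Delta\|_F/\sqrt N$ and $y=\max_{i,j}|\log(p_{ji}/\bar p_{ji})|$. Each of the eight classes has total $\bar p$-mass at least $c_1N\varepsilon$. Lemma D.2 gives
$$\tfrac d{dt}v^2\le-c_1\varepsilon\min(y,y^2)+C\varepsilon^2. \tag{8}$$
Since $v(0)\le C\log N$, we have $v\le C\log N$ at all times. Hence $\|W\|_F\le C\sqrt NL$ for $t\ge1$.

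**Step 2: the error decays.** Each class has at least $N/2$ entries, so $B_{ii}$ and $B_{\tau i}$ are $O(L)$. The other entries of column $i$ are negative and sum to $-B_{ii}-B_{\tau i}$. By symmetry, each of them is $O(L/N)$. As $G\chi=\chi$, we obtain
$$(WX\chi)_j=(B\chi)_j=O(L)\qquad(j\le N). \tag{9}$$
Direct computation gives the same bound for $\overline W$, together with
$$|(\overline WX\chi)_\tau|=\tfrac N2\,\big|\log(\alpha'/\alpha'')\big|+O(1). \tag{10}$$

The matrix $\Delta X$ is the matrix of log-ratios with its columns centered, so its entries are at most $2y$ in absolute value. By symmetry,
$$\Delta X=Y+b\mathbf 1^\top+b'\chi^\top .$$
Here $Y$ is supported on the diagonal and row $\tau$, the vectors $b,b'$ are supported on $[N]$, and all their entries are $O(y)$. By (9) and its analogue for $\overline W$, we have $|b'_j|\le C(L+y)/N$. Since $\mathbf 1^\top G^{-1}\mathbf 1\le m^{-2}$,
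$$\|\Delta\|_F\le\|Y\|_F+|b|/m+\sqrt N\,|b'|\le C(\sqrt N\,y+L).$$

Fix $0<\delta<\frac14|\log(\alpha'/\alpha'')|$. Suppose that $t\le\exp(c_0\sqrt N)$ with $c_0$ small. Whenever $v\ge\delta$, the last display gives $y\ge v/C$. After a constant time, (8) then gives $\dot v\le-c_2/(t+1)$ for a constant $c_2>0$. Since $v\le C\log N$, we conclude that
$$v\le\delta\qquad\text{for }N^A\le t\le\exp(c_0\sqrt N). \tag{11}$$

**Step 3: truncation in this window.** Let $w=X\chi/\sqrt N$, a unit vector. By (9), (10) and (11),
$$Ww=\Lambda u_\tau+w',\qquad|\Lambda|\ge c_1\sqrt N,\qquad|w'|\le CL .$$

For a half $I$ with means $\bar x_I$ and $\bar u_I$, symmetry gives
$$W(x_i-\bar x_I)=a_I(u_i-\bar u_I)\qquad(i\in I).$$
The corresponding coefficient for $\overline W$ is $a+\log(1-\alpha_i)$. It has multiplicity $N/2-1$, so (11) gives $a_I=L+O(1)>0$. The vectors $x_i-\bar x_I$ from both halves span a subspace of codimension two in the span of the inputs. Hence $\sigma_3(W)\le CL$.

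For $k\ge2$, write $W-W^{(k)}=P'W$, with $P'$ an orthogonal projection. Then $\|P'W\|\le CL$, and so
$$|P'u_\tau|\le\frac{|P'Ww|+|w'|}{|\Lambda|}\le\frac{CL}{\sqrt N},\qquad |u_\tau^\top P'Wx_i|\le\frac{CL^2}{\sqrt N}.$$
For the correct token, the cross terms cancel when we average over a half:
$$\frac2N\sum_{i\in I}u_i^\top P'Wx_i=\frac{2a_I}N\sum_{i\in I}|P'(u_i-\bar u_I)|^2+\bar u_I^\top P'W\bar x_I\ge-\frac{CL}{\sqrt N}.$$
Since $g_i^{(k)}=(u_\tau-u_i)^\top P'Wx_i$, this proves (a).

**Step 4: later times.** By (8) and (11), $v\le C$ for all $t\ge N^A$. Also $\|\overline W-aV\|_F\le C\sqrt N$ and $a=L+O(1)$. Hence $\|W/a-V\|\le C\sqrt N/L$.

For $m>1$, Appendix A shows that $V$ has $N-1$ singular values equal to $1$ and one more equal to $1/m+o(1)$. Its rank-$(N-1)$ truncation has gain $1-1/N$ on every input. The spectral gap is bounded below, so the Davis–Kahan theorem gives
$$\big\|(W/a)^{(N-1)}-V^{(N-1)}\big\|\le C\sqrt N/L$$
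once $\sqrt N/L$ is small. Thus $g_i^{(N-1)}\ge a\,(1-1/N-C\sqrt N/L)$, which proves (b). ∎

## D Useful Lemmas

**Lemma D.1** (standard). *For every matrix $W'$, the flow (1) satisfies $\mathcal L(W(t))\le\mathcal L(W')+\|W'\|_F^2/(2t)$.*

*Proof.* By convexity, $\frac12\frac d{dt}\|W-W'\|_F^2\le\mathcal L(W')-\mathcal L(W)$. Integrate, and use that $\mathcal L(W(t))$ is nonincreasing. ∎

**Lemma D.2.** *Let $\overline W(t)$ be a differentiable path with predictions $\bar p$. Put $\Delta=W-\overline W$ and $\ell_{ji}=\log(p_{ji}/\bar p_{ji})$. Then*
$$\tfrac12\tfrac d{dt}\|\Delta\|_F^2=-\mathcal D+\big\langle-\nabla\mathcal L(\overline W)-\dot{\overline W},\,\Delta\big\rangle,\qquad \mathcal D\ge\tfrac12\sum_{i,j}\bar p_{ji}\min(|\ell_{ji}|,\ell_{ji}^2),$$
*where $\mathcal D=\sum_{i,j}(p_{ji}-\bar p_{ji})\ell_{ji}$. Moreover, if $\sum_jz_{ji}=0$ for every $i$ and $|z_{ji}|\le\bar p_{ji}/4$, then*
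$$\Big\langle\sum_{i,j}z_{ji}u_jx_i^\top,\Delta\Big\rangle\le\frac{\mathcal D}2+\sum_{i,j}\frac{z_{ji}^2}{\bar p_{ji}} .$$

*Proof.* The numbers $u_j^\top\Delta x_i$ and $\ell_{ji}$ differ by a quantity depending only on $i$. Since $\sum_j(p_{ji}-\bar p_{ji})=0$, we get
$$\langle\nabla\mathcal L(W)-\nabla\mathcal L(\overline W),\Delta\rangle=\mathcal D,$$
which proves the identity. The lower bound on $\mathcal D$ follows from $(e^\ell-1)\ell\ge\frac12\min(|\ell|,\ell^2)$.

For the same reason, the left side of the last claim equals $\sum_{i,j}z_{ji}\ell_{ji}$. Consider the quantity $z\ell-\frac{\bar p}4\min(|\ell|,\ell^2)$. It is at most $0$ when $|\ell|\ge1$, and at most $z^2/\bar p$ when $|\ell|\le1$. Summing over $i$ and $j$ completes the proof. ∎
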